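\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand \E {\mathop{\mathbb{E}}\nolimits}
\renewcommand \Pr {\mathop{\mathbb{P}}\nolimits}
\newcommand \CA {{\mathcal{A}}}
\newcommand \CS {{\mathcal{S}}}
\newcommand \CO {{\mathcal{O}}}
\newcommand \MDPs {{\mathcal{M}}}
\newcommand \defn {\mathrel{\triangleq}}
\newcommand \argmax {\mathop{\mathrm{arg\,max}}}
\newcommand \rmax {r_{\mathrm{max}}}
\newcommand \dd {\,\mathrm{d}}
\newcommand \pmmbi {\pi_{\mathrm{MMBI}}}
\newcommand \Stop {\mathsf{stop}}
\newcommand \Go {\mathsf{go}}

\title{Near-optimality of multi-MDP backwards induction through a
  single change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Multi-MDP backwards induction through one change of measure}
\institute{}

\begin{document}
\mainmatter
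\maketitle

\begin{abstract}
  In Bayesian reinforcement learning, a cheap way to plan is to
  pretend that the current belief will never change. Dimitrakakis
  (2011) bounded the loss of the resulting {\em memoryless} policy by
  $\rmax(1-\gamma)^{-2}\epsilon$, provided that the posterior stays
  within $\epsilon$ of that belief. In this paper, we give a complete
  proof in a few lines. The loss is the expected posterior mean of one
  bounded function whose prior mean is never positive. We therefore
  need no optimality equation and no propagation of errors across
  stages, and we use the hypothesis only once. We then show that the
  same argument yields the best possible constant for every finite
  horizon and discount factor.
\end{abstract}

\section{Setting}
\label{sec:setting}
We consider an agent that controls a Markov decision process (MDP)
$\mu$, with state space $\CS$ and action space $\CA$, starting from a
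given state $s_0$. At stage $k$ it sees the state $s_k$, takes an
action $a_k$ and earns a reward $r_k \in [0,\rmax]$. Given $\mu$ and
the past, the law of $(r_k,s_{k+1})$ depends only on $\mu$ and
$(s_k,a_k)$. For a horizon $T$ and a discount factor $\gamma \in
[0,1]$, the utility is $U \defn \sum_{k=0}^T \gamma^k r_k$. We write
$s^k \defn s_0,\ldots,s_k$ and $a^k \defn a_0,\ldots,a_k$, and call $h
\defn (s^T,a^T)$ the {\em trajectory}. A {\em policy} $\pi$ selects
$a_k$, possibly at random, on the basis of $(s^k,a^{k-1})$. It is {\em
  memoryless} if it uses only $k$ and $s_k$. Expectations under $\mu$
and $\pi$ are written $\E_{\mu,\pi}$.

\subsection{Bayes-optimal policies}
\label{sec:bayes}
The MDP is unknown, and is drawn from a probability measure $\xi$, the
{\em belief}, on a set $\MDPs$. We write $\E_{\xi,\pi}$ for the
expectation over both this draw and the ensuing process. A {\em
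  Bayes-optimal} policy $\pi^*_\xi$ maximises $\E_{\xi,\pi} U$ over
all policies. The {\em posterior} $\xi_k \defn \xi(\cdot \mid
s^k,a^k)$ is the conditional law of $\mu$ at stage $k$, and
$\|\xi_k-\xi\|_1$ is the total mass of $|\xi_k-\xi|$. Equivalently, it
is the $L_1$ distance between the densities with respect to any
dominating measure.

None of $\CS,\CA,\MDPs$ has to be finite. We assume only that the
posteriors exist and that the maxima defining our policies are
attained measurably. The notation follows~\cite{dimitrakakis}, except
that the clock starts at the planning time.\footnote{Thus the stage
  $t$ and the belief $\xi_t$ of~\cite{dimitrakakis} are our $0$ and
  $\xi$. Discounting from an earlier origin only multiplies the loss
  by $\gamma^t \le 1$.}

\subsection{Related work and main contribution}
\label{sec:related}
Multi-MDP backwards induction (MMBI) was introduced by
Dimitrakakis~\cite{dimitrakakis} to obtain lower bounds on the
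Bayes-optimal utility. The same recursion appears as the
Weight-Select-Update heuristic of Steimle, Kaufman and
Denton~\cite{steimle}, which Su and Petrik~\cite{su} improve by
adjusting the weights of the models. Our subject is the main guarantee
for MMBI, Theorem~1 of~\cite{dimitrakakis}.

The only earlier proof that we know of is the original one. It bounds,
stage by stage, the error made by evaluating the MMBI policy under
$\xi$ instead of $\xi_k$, and then appeals to a geometric series. That
estimate holds for every memoryless policy, good or bad, so the
comparison with $\pi^*_\xi$ is left to the reader. The natural
completion sets up the Bellman optimality equation over histories and
runs a backwards induction on the error. At each stage it passes from
$\xi_k$ to $\xi$, in order to use the greedy choice, and then back
again. This costs a factor of two unless the values are first centred.
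For a related problem, on finite-memory control, Kim~\cite{kim}
replaces such an induction by a telescoping sum, but still uses the
optimal value function and two changes of belief per stage.

In this paper, we sum along the trajectory first and change the
measure {\em once}, at the end. The Bayes-optimal value function never
appears, since the competing policy is arbitrary. Nor do the
intermediate posteriors: it is enough that the last one be close to
$\xi$ on average.

Both ingredients are borrowed, and both are derived in full below. The
telescoping step is the performance difference identity of Kakade and
Langford~\cite{kakade}. Similar sums along a path underlie the duality
bounds of Rogers~\cite{rogers} and of Brown, Smith and
Sun~\cite{brown}. Comparing a joint law with the product of its
marginals is the device used to bound selection bias and
generalisation error in~\cite{russo,xu}. Related information-theoretic
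bounds, on the cost of not knowing the MDP, are given
in~\cite{gouverneur}. Our contribution is to observe that the greedy
step of MMBI makes the summed advantages non-positive on average under
the product law, so that these two ingredients suffice. We also give
an example which shows that the argument is tight.

\section{MMBI: One Change of Measure}
\label{sec:mmbi}
MMBI keeps one value function for each MDP, but chooses a common
action for all of them. For finite $T$, it sets $V_{\mu,T+1} \defn 0$
and computes, for $k = T,\ldots,0$:
\begin{subequations}
  \label{eq:mmbi}
  \begin{align}
    Q_{\mu,k}(s,a) &\defn
    \E_\mu\bigl(r_k + \gamma V_{\mu,k+1}(s_{k+1}) \mid s_k=s, a_k=a\bigr),
    \label{eq:backup}
    \\
    a^*_k(s) &\in \argmax_{a \in \CA} \int_\MDPs Q_{\mu,k}(s,a) \dd\xi(\mu),
    \qquad
    V_{\mu,k}(s) \defn Q_{\mu,k}(s,a^*_k(s)).
    \label{eq:greedy}
  \end{align}
\end{subequations}
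The policy $\pmmbi$ plays $a^*_k(s_k)$ at stage $k$. Being expected
discounted sums of rewards, all these values lie in
$[0,\rmax/(1-\gamma)]$ when $\gamma<1$.

\begin{theorem}
  \label{the:main}
  Let $\gamma<1$. For every policy $\pi$,
  \begin{equation}
    \label{eq:main}
    \E_{\xi,\pi} U - \E_{\xi,\pmmbi} U
    \le \frac{\rmax}{(1-\gamma)^2} \E_{\xi,\pi} \|\xi_T - \xi\|_1 .
  \end{equation}
  In particular, if $\|\xi_k-\xi\|_1 \le \epsilon$ for all $k$, then
  the expected utility of $\pmmbi$ is within
  $\rmax(1-\gamma)^{-2}\epsilon$ of that of $\pi^*_\xi$.
\end{theorem}
\begin{proof}
  For any MDP $\mu$ and any trajectory $h$, let
  \[
  G(\mu,h) \defn \sum_{k=0}^T \gamma^k
  \bigl[Q_{\mu,k}(s_k,a_k) - V_{\mu,k}(s_k)\bigr].
  \]
  Each bracket is at most $\rmax/(1-\gamma)$ in absolute value and,
  by~\eqref{eq:greedy}, has non-positive mean under $\xi$. Hence $|G|
  \le \rmax(1-\gamma)^{-2}$, and $\int G(\mu,h) \dd\xi(\mu) \le 0$ for
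  every $h$. By~\eqref{eq:backup}, the sum telescopes in expectation:
  \begin{equation}
    \label{eq:telescope}
    \begin{split}
      \E_{\mu,\pi} G
      &= \E_{\mu,\pi} \sum_{k=0}^T \gamma^k
      \bigl[r_k + \gamma V_{\mu,k+1}(s_{k+1}) - V_{\mu,k}(s_k)\bigr]
      \\
      &= \E_{\mu,\pi} U - V_{\mu,0}(s_0).
    \end{split}
  \end{equation}
  As $G=0$ under $\pmmbi$, this also shows that $V_{\mu,0}(s_0) =
  \E_{\mu,\pmmbi} U$. So the left side of~\eqref{eq:main} equals
  $\E_{\xi,\pi} G$. Since $\xi_T$ is the law of $\mu$ given $h$,
  \[
  \E_{\xi,\pi} G
  = \E_{\xi,\pi} \int G \dd\xi_T
  \le \E_{\xi,\pi} \int G \dd(\xi_T - \xi)
  \le \frac{\rmax}{(1-\gamma)^2} \E_{\xi,\pi} \|\xi_T-\xi\|_1 .
  \]
  The second claim is the case $\pi = \pi^*_\xi$. \qed
\end{proof}

The algorithm needs a finite horizon, but the guarantee does not.
Suppose that $T=\infty$, that~\eqref{eq:mmbi} holds at every stage
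with values in $[0,\rmax/(1-\gamma)]$, and that $\|\xi_k-\xi\|_1 \le
\epsilon$ for all $k$. Cut $G$ and $h$ at stage $m$ and use $\xi_m$ in
place of $\xi_T$. Then~\eqref{eq:telescope} holds up to an error of at
most $\gamma^{m+1}\rmax/(1-\gamma)$, and letting $m \to \infty$ gives
the same bound $\rmax(1-\gamma)^{-2}\epsilon$.

\subsection{Tightness of the bound}
\label{sec:tightness}
The rest of this section is not needed for Theorem~\ref{the:main}. It
shows that a longer argument could not have improved the constant. For
$1 \le T < \infty$ and $\gamma \in (0,1]$, let
\[
c_k \defn \rmax \sum_{l=k}^T \gamma^{l-k},
\qquad
C \defn \sum_{k=1}^T \gamma^k c_k = \rmax \sum_{l=1}^T l\gamma^l .
\]
When $\gamma<1$, the constant $C$ increases to
$\gamma\rmax(1-\gamma)^{-2}$ as $T \to \infty$.

\begin{theorem}
  \label{the:tight}
  Inequality~\eqref{eq:main} holds with $C$ in place of
  $\rmax(1-\gamma)^{-2}$. Conversely, for every $C'<C$ there are
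  $\epsilon>0$ and a belief over finitely many finite MDPs such that
  $\|\xi_k-\xi\|_1 \le \epsilon$ after every possible history, while
  $\pmmbi$ loses more than $C'\epsilon$ relative to $\pi^*_\xi$.
\end{theorem}
\begin{proof}
  Since $a_0$ is independent of $\mu$, the term $k=0$ of $G$ has
  non-positive expectation and can be dropped. The values at stage $k$
  lie in $[0,c_k]$, so the remaining sum is at most $C$ in absolute
  value. The last step of the previous proof now gives the first
  claim.

  {\em The MDPs.} For the converse, scale the rewards so that
  $\rmax=1$. Take integers $n,N \ge 2$, write $[n] \defn
  \{1,\ldots,n\}$, and set $p \defn 1/N$ and $q \defn 1-1/n$. The
  constants in $\CO(\cdot)$ may depend on $n$ and $T$, but not on $N$.
  The belief is uniform over pairs $\mu=(i,\theta) \in [N] \times
  [n]^T$. Under $\mu$, let $J$ be uniform on $[N]\setminus\{i\}$.
  Independently, let the word $W \in [n]^T$ be a copy of $\theta$ with
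  probability $p$, and uniformly drawn otherwise. Write $W^k$ and
  $\theta^k$ for the prefixes of length $k$.

  The states are $s_0$, the pairs $(j,w)$ with $j \in [N]$, $w \in
  [n]^k$ and $1 \le k \le T$, an absorbing copy of each pair, and an
  absorbing sink that pays $0$. There are two actions. At $s_0$, both
  pay $0$ and lead to $(J,W_1)$. At $(j,w)$, with $w$ of length $k$,
  they act as follows.
  \begin{itemize}
  \item $\Stop$ leads to the absorbing copy. The reward, now and at
    all later stages, is $0$ if $i \ne j$ and $\theta_k = w_k$, and is
    $1$ otherwise.
  \item If $i=j$, then $\Go$ pays $0$ and leads to the sink. Otherwise
    it pays an amount $\rho_k$, chosen below, and extends $w$ by a
    letter drawn from the law of $W_{k+1}$ given $W^k=w$ (for $k=T$,
    it leads to the sink).
  \end{itemize}

  {\em The posteriors.} Consider a history of positive probability in
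  which the last pair visited is $(j,w)$, with $w$ of length $k$. Its
  likelihood is proportional to $\mathbf{1}\{i \ne j\}\bigl[(1-p)n^{-k}
  + p\mathbf{1}\{\theta^k=w\}\bigr]$. Let $\nu$, $\nu^+$ and $\nu^-$
  be uniform on $\{i \ne j\}$, $\{i \ne j, \theta^k=w\}$ and $\{i=j\}$
  respectively. The posterior is $(1-p)\nu + p\nu^+$, while $\xi =
  (1-p)\nu + p\nu^-$. Their difference $p(\nu^+-\nu^-)$ has norm
  $\epsilon \defn 2p$.

  {\em The MMBI policy.} We choose $\rho_T,\ldots,\rho_1$ in turn so
  that, at each stage $k$, MMBI stops at all pairs whose word has
  length $k$. Suppose this holds at the later stages. For such a pair
  $s=(j,w)$, let $D_\mu(s) \defn Q_{\mu,k}(s,\Go) -
  Q_{\mu,k}(s,\Stop)$. Then $D_\mu(s)=-c_k$ if $i=j$, and otherwise
  \[
  D_\mu(s) = \rho_k
  + \gamma c_{k+1} \Pr_\mu(W_{k+1} \ne \theta_{k+1} \mid W^k=w)
  - c_k \mathbf{1}\{\theta_k \ne w_k\},
  \]
  where the middle term is absent for $k=T$, as $c_{T+1}=0$. The
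  probability equals $q(1-p)/(1-p+pn^k)$ if $\theta^k=w$, and $q$
  otherwise, so it is always $q+\CO(p)$. Since $c_k = 1+\gamma
  c_{k+1}$,
  \[
  \int D_\mu(s) \dd\xi(\mu) = (1-p)(\rho_k-q) + \CO(p).
  \]
  The remainder does not involve $\rho_k$ and, by symmetry, is the
  same for all these pairs. Choose $\rho_k$ so that the integral
  equals $-p^2$. Then MMBI stops, and $\rho_k = q+\CO(p)$ lies in
  $[0,1]$ for large $N$.

  {\em The loss.} Let $\pi$ always play $\Go$. We have $D_\mu(s_k) =
  qc_k+\CO(p)$ on the support of $\nu^+$, and $D_\mu(s_k)=-c_k$ on
  that of $\nu^-$. As $\xi_k = \xi + p(\nu^+-\nu^-)$, it follows that
  $\int D_\mu(s_k) \dd\xi_k(\mu) = p(1+q)c_k + \CO(p^2)$. Under $\pi$,
  the $k$-th bracket in $G$ is $0$ for $k=0$ and $D_\mu(s_k)$ for $k
  \ge 1$. Conditioning it on $(s^k,a^k)$, we obtain
  from~\eqref{eq:telescope}
  \[
  \E_{\xi,\pi} U - \E_{\xi,\pmmbi} U
  = p(1+q)C + \CO(p^2)
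  = \Bigl(1-\frac{1}{2n}\Bigr) C\epsilon + \CO(\epsilon^2).
  \]
  This exceeds $C'\epsilon$ if we take first $n$, and then $N$, large
  enough. \qed
\end{proof}

\section{Discussion}
We derived the guarantee for MMBI from three properties of a single
function $G$: it is bounded, its prior mean is non-positive on every
trajectory, and its expectation is the loss. By
Theorem~\ref{the:tight}, the constant stated in~\cite{dimitrakakis}
can be improved, uniformly over horizons, by a factor of $\gamma$ and
no further.

The proof of Theorem~\ref{the:main} is unchanged if policies may also
observe rewards, provided that these are included in $h$, and hence in
the posterior. The example in Theorem~\ref{the:tight}, on the other
hand, relies on the convention of~\cite{dimitrakakis} that the
posterior is conditioned on states and actions only. It also needs
small $\epsilon$, and many states and MDPs. Whether the dependence on
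$1-\gamma$ can be improved for particular families of beliefs, such as
product-Dirichlet priors, is a question we have not addressed.

\end{document}
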